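# On the Gaussian approximation of bounded sums and kernel density estimators in arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The centred kernel density estimator has no nonzero weak limit in $L^p$ at a nonparametric rate. We ask instead whether it can be coupled with a Gaussian process with small relative error, whichever norm is used. We first treat a sum of $n\ge2$ independent centred Hilbert space vectors of length at most $\delta$, with arbitrary covariances. We construct one coupling whose error is dominated, in the convex order, by a standard Gaussian process times a random factor of order at most $\delta\log n$. If the sum has identity covariance in dimension $D$, the relative error is $O(\delta\sqrt{\log 2D})$ in all norms simultaneously, and this order is optimal. In a given Banach space, the dependence on $D$ can be removed if and only if the space has finite cotype.

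We then consider a nonnegative, compactly supported, sufficiently regular kernel, on a cube around which the density is bounded away from zero and infinity. For bandwidths $h\to0$ with $nh^d\ge1$, the relative error tends to zero uniformly over all monotone norms if and only if $nh^d/\log n\to\infty$. The same threshold governs all norms of the values of the estimator on a grid of mesh proportional to $h$.

**AMS Subject Classifications:** 60B12, 60F17, 62G07, 62G20.

**Keywords:** Kernel density estimator, Gaussian coupling, convex order, cotype.

## 1 Introduction

Suppose that $X,X_1,\dots,X_n$ are drawn independently from a density $f$ on $\mathbb R^d$. Given a bandwidth $h>0$ and an integrable kernel $K$ with integral 1, set

$$\widehat f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad f_n=\mathbb E\widehat f_n,\qquad \xi_n=\sqrt{nh^d}\,(\widehat f_n-f_n).$$

Under standard conditions $\xi_n(x)$ is asymptotically normal at each point, but the functional version of this statement fails. Extending work of Ruymgaart (1998) and Nishiyama (2011), Stupfler (2014) considered $L^p$ spaces with a bounded weight, $1\le p<\infty$. He proved that at any rate slower than $\sqrt n$, the only possible weak limit of $\widehat f_n-f_n$ is zero. Nonzero limits exist in much weaker topologies (Radulović and Wegkamp, 2000, Giné and Nickl, 2008).

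These negative results leave open the property for which a limit is wanted: that the estimator may be replaced by a Gaussian process. That property can be stated without a limit or a normalisation. Let $\xi$ be a centred random element, $G$ a centred Gaussian element with the same covariance, and $\mathcal N$ a family of seminorms. Write $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$ and define

$$\Delta(\xi,\mathcal N)=\inf_{\text{couplings of }\xi,\,G}\ \sup_{N\in\mathcal N}\ \frac{\|N(\xi-G)\|_2}{\|N(G)\|_2},\qquad 0/0=0. \tag{1}$$

The same coupling must serve every $N\in\mathcal N$.

Existing approximations of $\xi_n$ are tied to a particular norm. Rio (1994) and Cattaneo and Yu (2025) couple the process in the uniform norm. Chernozhukov, Chetverikov and Kato (2014) approximate its supremum, and Csörgő and Horváth (1988) its $L^p$ norms.

A useful benchmark for general sums is the normalised sum of $n$ independent isotropic vectors of length $O(\sqrt D)$ in $\mathbb R^D$. In the Euclidean norm, the relative error is $O(\sqrt{D/n})$ by Bonis (2020), who removed logarithms from Zhai (2018) and Eldan, Mikulincer and Zhai (2020). Ruan (2026) controls all coordinates in an eigenbasis of the covariance by one coupling, in mean square. Yurinskii's coupling covers the $\ell_p$ norms (Cattaneo, Masini and Underwood, 2026), but its classical form needs $n\gg D^2$ already for $p=2$. The Berry–Esseen bound over all convex sets (Ling, 2026) needs $n\gg D^3$. For an arbitrary norm, symmetrisation and the theorem of Rudelson (1999) bound the expected norm of the sum by a constant times its Gaussian counterpart when $n\ge D\log D$. They give no approximation.

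We show that $n\gg D\log D$ suffices for Gaussian approximation in all norms at once. No subgaussian or other hypothesis on the marginals is needed. This is a case of Theorem 1, which allows bounded summands with arbitrary covariances in a Hilbert space. Theorem 2 shows that the logarithm can be dropped exactly in the Banach spaces of finite cotype.

Theorem 3 applies the coupling to $\xi_n$ on a cube, for a regular kernel and any density. It bounds the error in every lower semicontinuous seminorm by that of a small stationary Gaussian field. Theorem 4 assumes a compactly supported kernel and a density bounded above and below near the cube. It bounds (1) for all seminorms of the values on a grid and, for regular kernels, for all monotone seminorms. For nonnegative kernels it shows that the resulting bandwidth condition is necessary.

Section 2 contains these theorems and their proofs. Section 3 adds the bias and draws the consequences for risks and weak convergence. Four lemmas are proved in the Appendix.

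## 2 Main results

The letters $C,c$ denote positive constants, which are absolute until the end of the proof of Theorem 2. We write $u\otimes v$ for the operator $\theta\mapsto\langle v,\theta\rangle u$.

Let $Y_1,\dots,Y_n$ be independent centred random vectors in a separable Hilbert space $(H,|\cdot|)$, with $|Y_i|\le\delta$. Let $\Sigma$ be the covariance of $S=\sum_iY_i$, let $V$ be its operator norm, and let $G\sim N(0,\Sigma)$. With $\mathcal Y$ the union of the supports of the $Y_i$, define

$$\ell(s)=\sup_{y\in\mathcal Y}\langle y,(\Sigma+s)^{-1}y\rangle,\qquad 
\beta^2=\delta^2+\int_{\delta^2}^{\max(V,\delta^2)}\ell(s)\,ds,\qquad 
D=\operatorname{tr}\big[\Sigma(\Sigma+\delta^2)^{-1}\big].$$

The quantities $\ell$ and $D$ are the maximal leverage and the effective dimension used in ridge regression (Bach, 2013). The function $s\ell(s)$ is nondecreasing and at most $\delta^2$, and $V\le\operatorname{tr}\Sigma\le n\delta^2$. Hence

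$$\beta^2\le\delta^2(1+\log n),\qquad D\le\min(n,\dim H),\qquad \beta^2\le2\delta^2\ \text{ if }\Sigma=\mathrm{Id}. \tag{2}$$

We denote by $Z$ a standard Gaussian vector of $H$, independent of any random factor applied to it. In infinite dimension, $\langle Z,\theta\rangle$ stands for the isonormal process.

We shall often use *Gaussian comparison*: the expectation of a nonnegative convex function of a centred Gaussian vector increases with the covariance. This follows by adding an independent Gaussian vector and applying Jensen's inequality.

Given $q\ge2$, call a random operator $Q$ *admissible* if $Q=\int w^2\,u\otimes u\,d\mu$, where $\mu$ is a $\sigma$-finite measure, $u$ is a nonrandom $H$-valued function, $w$ is a measurable random real function, and

$$\int u\otimes u\,d\mu\le\mathrm{Id},\qquad \int|u|^2d\mu\le D,\qquad \|w\|_q\le1\quad\mu\text{-almost everywhere}.$$

All our upper bounds come from the following result.

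**Proposition 1.** *Let $H$ be finite-dimensional and $q\ge2$. There exist a coupling of $S$ and $G$, a probability measure $\pi$ on $[0,1)$, and random operators $Q_\tau$, with $Q_0=\mathrm{Id}$ and $Q_\tau$ admissible for $\tau>0$, such that for every convex $\psi:H\to[0,\infty)$,*

$$\mathbb E\psi(S-G)\le\int\mathbb E\psi\big(C\beta\sqrt q\,Q_\tau^{1/2}Z\big)\,\pi(d\tau).$$

Three ingredients of the proof come from earlier work. Zhai (2018) replaces summands against a growing Gaussian component. Ledoux, Nourdin and Peccati (2015) and Bonis (2020) bound a transport cost by writing a velocity field as a conditional expectation. Zhilova (2020) matches third moments while creating a Gaussian component.

The additional idea is a Taylor expansion along the resolvent of $\Sigma$. It expresses the velocity through a Gaussian vector multiplied by an independent random matrix, whose size can be bounded without reference to any norm.

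**Proof of Proposition 1.** We may assume $V>0$. Put $\sigma=\beta\sqrt q$.

*Step 1: an interpolation.* For $\tau\in[0,1]$ let $a=1+\tau$ and $p=(1-\tau)/(1+\tau)^2$, so that

$$pa^2=1-\tau,\qquad pa^3=1-\tau^2. \tag{3}$$

Let $\eta_i=a\mathbb I_{\{U_i\le p\}}$, with $U_i$ uniform on $[0,1]$, and let $Z_1,Z_2$ be standard Gaussian vectors. Take the $U_i$, the $Y_i$, $Z_1$ and $Z_2$ independent. Define

$$S_\tau=\sum_i\eta_iY_i+B(Z_1+Z_2),\qquad B=\big[(\tau\Sigma+\sigma^2)/2\big]^{1/2}.$$

Then $S_0$ and $S_1$ have the laws of $S+\sigma Z$ and $G+\sigma Z$, with $Z$ independent of $S$ and $G$.

Fix $\zeta=\sqrt{-1}\,\theta$ with $\theta\in H$, and extend the inner product bilinearly. With $\phi(z)=e^z-1-z$,

$$\mathbb Ee^{\langle\zeta,S_\tau\rangle}=e^{\langle\zeta,(\tau\Sigma+\sigma^2)\zeta\rangle/2}\prod_i\big[1+p\,\mathbb E\phi(a\langle\zeta,Y_i\rangle)\big].$$

Let $P_i$ be the law of $Y_i$. Since $\langle\zeta,\Sigma\zeta\rangle=\sum_i\mathbb E\langle\zeta,Y_i\rangle^2$, differentiation gives

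$$\partial_\tau\mathbb Ee^{\langle\zeta,S_\tau\rangle}=\sum_i\mathbb Ee^{\langle\zeta,S_\tau-\eta_iY_i\rangle}\iint g_\tau\big(\langle\zeta,y_1\rangle,\langle\zeta,y_2\rangle\big)P_i(dy_1)P_i(dy_2), \tag{4}$$

where

$$g_\tau(z_1,z_2)=\partial_\tau[p\,\phi(az_1)]+\tfrac12z_1^2\,[1+p\,\phi(az_2)].$$

By (3), $g_\tau$ equals $-\tau z_1^3/3$ plus a power series whose terms have degree at least four. Its second derivatives are bounded on $\mathbb C^2$ by $Ce^{C\max(|z_1|,|z_2|)}$, uniformly in $\tau$.

*Step 2: a velocity.* Fix $\tau\in(0,1)$. Put $\rho=\sigma^2/\tau$ and $\Sigma_\rho=\Sigma+\rho$, so that $B^{-1}=\sqrt{2/\tau}\,\Sigma_\rho^{-1/2}$. For $s\ge0$ and $j=1,2$, set

$$y_j(s)=\Sigma_\rho(\Sigma_\rho+s)^{-1}y_j,\qquad z_j(s)=\langle\zeta,y_j(s)\rangle.$$

The function $g_\tau(z(s))+\nabla g_\tau(z(s))\cdot(z(0)-z(s))$ equals $g_\tau(z(0))$ at $s=0$ and tends to 0 at infinity. Integrating its derivative, we obtain

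$$g_\tau(z(0))=\sum_{j,k=1}^2\int_0^\infty\partial_j\partial_kg_\tau(z(s))\,\big\langle\zeta,s(\Sigma_\rho+s)^{-1}y_j\big\rangle\big\langle\zeta,\Sigma_\rho(\Sigma_\rho+s)^{-2}y_k\big\rangle\,ds. \tag{5}$$

We represent the first factor of the integrand by means of $Z_1$, and the last by means of $Z_2$.

Let $x_0=B^{-1}\eta_iY_i$ and $x_j=B^{-1}y_j(s)$. Since $\sigma^2\ge q\delta^2$, we have, for $y_1,y_2\in\mathcal Y$,

$$q|x_0|^2\le8,\qquad q|x_j|^2\le\omega^2:=\frac{2q\,\ell(\rho+s)}\tau\le2\quad(j=1,2).$$

Condition on $\eta_iY_i$ and apply Lemma 1 to $e^{-z_0}\partial_j\partial_kg_\tau(z_1,z_2)$, treating separately the contribution of $-\tau z_1^3/3$ and the remainder. We obtain real random variables $W_{jk}$, indexed by $(i,y_1,y_2,s)$ and depending only on $\eta_iY_i$ and $Z_1$. They satisfy $\|W_{jk}\|_q\le C(\tau\omega+\omega^2)$ and

$$\mathbb E\big[W_{jk}e^{\langle\zeta,S_\tau\rangle}\big]=\partial_j\partial_kg_\tau(z(s))\,\mathbb Ee^{\langle\zeta,S_\tau-\eta_iY_i\rangle}. \tag{6}$$

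Gaussian integration by parts in $Z_2$ gives, for each $v\in H$,

$$\langle\zeta,v\rangle\,\mathbb E\big[W_{jk}e^{\langle\zeta,S_\tau\rangle}\big]=\mathbb E\big[W_{jk}\langle B^{-1}v,Z_2\rangle e^{\langle\zeta,S_\tau\rangle}\big]. \tag{7}$$

Let $\mu$ be the measure that sums over $i$ and integrates against $P_i(dy_1)P_i(dy_2)\,ds$. Define

$$u_j=(\Sigma_\rho+s)^{-1}y_j,\qquad v_k=\sqrt s\,\Sigma_\rho^{1/2}(\Sigma_\rho+s)^{-2}y_k,\qquad 
A_\tau=\sqrt{\frac2\tau}\sum_{j,k}\int\sqrt s\,W_{jk}\,u_j\otimes v_k\,d\mu.$$

The matrix $A_\tau$ is independent of $Z_2$. Equations (4)–(7) yield

$$\partial_\tau\mathbb Ee^{\langle\zeta,S_\tau\rangle}=\mathbb E\big[\langle\zeta,A_\tau Z_2\rangle e^{\langle\zeta,S_\tau\rangle}\big]. \tag{8}$$

The absolute convergence needed for Fubini's theorem follows from (9), (10) and the Cauchy–Schwarz inequality.

*Step 3: the size of the velocity.* For $\lambda>0$ we have $\int_0^\infty(\lambda+s)^{-2}ds=1/\lambda$ and $\int_0^\infty s(\lambda+s)^{-4}ds=1/(6\lambda^2)$. Therefore

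$$\int u_j\otimes u_j\,d\mu=\Sigma\Sigma_\rho^{-1},\qquad\int v_k\otimes v_k\,d\mu=\tfrac16\Sigma\Sigma_\rho^{-1}. \tag{9}$$

The operator $\Sigma\Sigma_\rho^{-1}$ has norm $V/(V+\rho)$. Its trace is at most $D$, because $\rho\ge\delta^2$.

Put $J(\rho)=\int_\rho^\infty\ell(t)t^{-1/2}dt$. As $t\ell(t)$ is nondecreasing, $\sqrt t\,\ell(t)\le J(t)\le J(\rho)$ for $t\ge\rho$. Also $s\ell(\rho+s)\le\delta^2$. Thus

$$\sqrt s\,\|W_{jk}\|_q\le m_\tau:=C\Big(\delta\sqrt{q\tau}+\frac{qJ(\rho)}\tau\Big). \tag{10}$$

By (9) and (10), the operator

$$Q_\tau=\frac14\sum_{j,k}\int\frac{sW_{jk}^2}{m_\tau^2}\,u_j\otimes u_j\,d\mu$$

is admissible. Apply the Cauchy–Schwarz inequality to $\langle\theta,A_\tau\theta'\rangle$, use the second identity in (9), and take the supremum over unit vectors $\theta'$. This gives

$$A_\tau A_\tau^*\le c_\tau^2\,Q_\tau,\qquad c_\tau=m_\tau\sqrt{\frac{8V}{\tau(V+\rho)}}. \tag{11}$$

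The change of variable $\tau=\sigma^2/\rho$ shows that

$$\int_0^1c_\tau\,d\tau\le C\delta\sqrt q+\frac{Cq}\sigma\int_{\sigma^2}^\infty\sqrt{\frac V{V+\rho}}\,\frac{J(\rho)}{\sqrt\rho}\,d\rho.$$

Now $\sqrt{V/(V+\rho)}\le\min(1,(V/\rho)^{1/4})$. By Fubini's theorem, the last integral is at most

$$\int_{\sigma^2}^\infty\ell(t)\min\big(2,4(V/t)^{1/4}\big)\,dt\le2\int_{\delta^2}^{\max(V,\delta^2)}\ell(t)\,dt+16\delta^2\le16\beta^2.$$

Consequently

$$\sigma_*:=2\sigma+\int_0^1c_\tau\,d\tau\le C\beta\sqrt q. \tag{12}$$

Since $J(\rho)\le2\delta^2/\sqrt\rho$, we also have $c_\tau=O(\tau^{-1/2})$ when the other parameters are fixed.

*Step 4: the coupling.* Let $b_\tau(x)$ be a jointly Borel version of $\mathbb E[A_\tau Z_2\mid S_\tau=x]$. By (11), $\mathbb E|b_\tau(S_\tau)|^2\le Dc_\tau^2$, so $\int_0^1\mathbb E|b_\tau(S_\tau)|^{3/2}d\tau<\infty$. By (8) and Fourier inversion, the laws $\nu_\tau$ of $S_\tau$ solve $\partial_\tau\nu_\tau+\operatorname{div}(b_\tau\nu_\tau)=0$ in the sense of distributions.

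We use the superposition principle (Ambrosio, Gigli and Savaré, 2008, Theorem 8.2.1). It applies to a weakly continuous curve of probability measures solving this equation, with $\iint|b_\tau|^rd\nu_\tau d\tau<\infty$ for some $r>1$. It provides a random absolutely continuous path $(\widetilde S_\tau)$ with marginals $\nu_\tau$ and derivative $b_\tau(\widetilde S_\tau)$ almost everywhere.

Glue $S$ to $\widetilde S_0$ and $G$ to $\widetilde S_1$, using the description of these laws in Step 1. Then

$$S-G=\sigma Z'+\sigma Z''-\int_0^1b_\tau(\widetilde S_\tau)\,d\tau,$$

where $Z'$ and $Z''$ are standard Gaussian vectors, possibly dependent. Jensen's inequality gives

$$\mathbb E\psi(S-G)\le\frac{2\sigma}{\sigma_*}\mathbb E\psi(\sigma_*Z)+\int_0^1\frac{c_\tau}{\sigma_*}\,\mathbb E\psi\Big(-\frac{\sigma_*}{c_\tau}b_\tau(S_\tau)\Big)d\tau.$$

By the conditional Jensen inequality, replacing $b_\tau(S_\tau)$ by $A_\tau Z_2$ increases the right-hand side. Gaussian comparison, conditionally on $(A_\tau,Q_\tau)$, together with (11) and (12), gives the result. ■

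To state results that do not refer to an inner product, we say that a sum $S=\sum_iY_i$ of independent centred square-integrable vectors in a finite-dimensional space has *leverage at most $\delta^2$* if

$$\lambda(Y_i)^2\le\delta^2\operatorname{Var}\lambda(S)\quad\text{almost surely, for every }i\text{ and every linear form }\lambda.$$

The $Y_i$ lie in the range of the covariance of $S$. Give this range the inner product for which $\Sigma=\mathrm{Id}$. The condition then reads $|Y_i|\le\delta$, and $G$ has the law of $Z$.

**Theorem 1.**

*(i) Let $q\ge\max(4,\log D)$, and let $R_q$ satisfy $\mathbb P(R_q>t)=t^{-q}$ for $t\ge1$. There is a coupling of $S$ and $G$ such that*

$$\mathbb E\psi(S-G)\le\mathbb E\psi\big(C\beta\sqrt q\,R_qZ\big)$$

*for every nonnegative convex function $\psi$ of finitely many continuous linear forms on $H$.*

*(ii) If $S$ has leverage at most $\delta^2$ in a space of dimension $D_0$, and $\mathcal N$ is the family of all seminorms on that space, then*

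$$\Delta(S,\mathcal N)\le C\delta\sqrt{\log 2D_0}.$$

**Proof of Theorem 1.** Suppose first that $H$ is finite-dimensional. In Proposition 1, draw $\tau$ from $\pi$ and let $R$ be the operator norm of $Q_\tau^{1/2}$. Lemma 3(i) gives $\mathbb ER^q\le\max(1,D)\le e^q$. By Markov's inequality, $R$ is stochastically smaller than $eR_q$. Gaussian comparison proves (i).

In general, let $\Pi_k$ project onto the first $k$ vectors of an orthonormal eigenbasis of $\Sigma$. Replacing $Y_i$ by $\Pi_kY_i$, with the same $\delta$, increases neither $\beta$ nor $D$. The resulting couplings of $\Pi_kS$ and $\Pi_kG$ are tight on $H\times H$, because their marginals converge. Any weak limit point couples $S$ and $G$. Gaussian comparison allows us to replace $\Pi_kZ$ by $Z$ in the bound, and the portmanteau theorem transfers the bound to the limit.

For (ii), take $\Sigma=\mathrm{Id}$, $q=\max(4,\log D_0)$ and $\psi=N^2$. Then use (2) and $\mathbb ER_q^2\le2$. ■

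With $q=\max(4,\log n)$ and $n\ge2$, the factor $\beta\sqrt q$ is at most $C\delta\log n$, whatever the covariances. Theorem 4 will show that (ii) is optimal up to the constant, even for identically distributed summands. We do not know whether $\beta$ can always be replaced by $\delta$ in (i).

We next determine when the logarithm is needed. A seminorm $N$ has *cotype* $r\in[2,\infty)$ with constant $L\ge1$ if, for all finite families $(x_i)$ and independent random signs $\varepsilon_i$,

$$\Big(\sum_iN(x_i)^r\Big)^{1/r}\le L\,\Big\|N\Big(\sum_i\varepsilon_ix_i\Big)\Big\|_2.$$

For $1\le p<\infty$, the $L^p$ spaces and the Schatten $p$-classes have cotype $\max(p,2)$. For a continuous seminorm $N$ on $H$, let $\|N(Z)\|_2$ denote the supremum of $\|N(\Pi Z)\|_2$ over finite-rank orthogonal projections $\Pi$.

For a Banach space $E$, let $\Delta_E(\delta)$ be the supremum of $\Delta(S,\{\|\cdot\|_E\})$ over all sums of leverage at most $\delta^2$ in finite-dimensional subspaces of $E$.

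**Theorem 2.**

*(i) For each $r\in[2,\infty)$ there is a coupling of $S$ and $G$ such that every continuous seminorm $N$ on $H$ of cotype $r$ with constant $L$ satisfies*

$$\|N(S-G)\|_2\le Cr^{3/2}L^2\,\beta\,\|N(Z)\|_2.$$

*(ii) If $E$ has finite cotype, then $\Delta_E(\delta)\le C_E\,\delta$ for all $\delta>0$, where $C_E$ depends only on $E$. Otherwise, $\Delta_E(\delta)\ge1$ for all $\delta>0$.*

**Proof of Theorem 2.** In finite dimension, (i) follows from Proposition 1 with $q=2r$ and $\psi=N^2$, and from Lemma 3(ii). The limiting argument in the proof of Theorem 1 extends it to any $H$. Taking $\Sigma=\mathrm{Id}$ and using (2) gives the first assertion of (ii).

Suppose that $E$ does not have finite cotype. By the theorem of Maurey and Pisier (1976), for every $M$ there are $e_1,\dots,e_M\in E$ such that

$$\max_j|a_j|\le\Big\|\sum_ja_je_j\Big\|_E\le2\max_j|a_j|\qquad\text{for all }a\in\mathbb R^M.$$

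Fix an integer $m\ge\delta^{-2}$. Take the summands $m^{-1/2}\varepsilon_{jk}e_j$, for $j\le M$ and $k\le m$. Their sum has leverage at most $\delta^2$ and norm at most $2\sqrt m$. Meanwhile $\mathbb E\|G\|_E^2\to\infty$ as $M\to\infty$. The triangle inequality gives $\Delta_E(\delta)\ge1$. ■

In the benchmark of the Introduction, $\delta$ is of order $\sqrt{D/n}$. The Euclidean rate of Bonis (2020) therefore holds in every space of finite cotype.

We now return to the estimator. We regard $\xi_n$ as a process on $I=[0,1]^d$, and denote by $G_n$ a centred Gaussian process with the same covariance. Let $\mathcal F$ be the Fourier transform and $\Lambda(t)=\prod_{j=1}^d(1+t_j^2)$. Consider the hypotheses

(H1) The kernel $K$ is continuous and $\int|\mathcal FK|^2\Lambda^m<\infty$ for some $m>1$.

(H2) The kernel $K$ is bounded and supported in $[-1,1]^d$. For some $h_0\in(0,1]$, the density $f$ is bounded above and below by positive constants on $[-2h_0,1+2h_0]^d$.

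Hypothesis (H1) holds for the Gaussian kernel and for products of Epanechnikov or triangular kernels. From now on, constants may depend on $d$, $K$, $h_0$ and the bounds on $f$.

Under (H2), every square-integrable $g$ vanishing outside $I'=[-h_0,1+h_0]^d$ satisfies

$$c\int g^2\le\operatorname{Var}g(X)\le C\int g^2. \tag{13}$$

Indeed, $(\mathbb Eg(X))^2\le\mathbb P(X\in I')\,\mathbb Eg(X)^2$, and $\mathbb P(X\notin I')\ge c$.

Under (H1), let $\Gamma$ be the centred stationary Gaussian field with covariance

$$\mathbb E[\Gamma(x)\Gamma(0)]=\frac1{(2\pi)^d}\int\cos(t\cdot x)\,|\mathcal FK(t)|^2\Lambda(t)\,dt=\sum_{\alpha\in\{0,1\}^d}\int\partial^\alpha K(x+y)\,\partial^\alpha K(y)\,dy. \tag{14}$$

Since $|t|^2\le\Lambda(t)$, we have $\mathbb E|\Gamma(x)-\Gamma(0)|^2\le C|x|^{2\min(1,m-1)}$. We may thus take $\Gamma$ continuous. Write $\Gamma_h(x)=\Gamma(x/h)$.

**Theorem 3.** *Assume (H1). Let $n\ge2$, $h>0$ and $q=\max(4,\log n)$. For any density $f$, there is a coupling of $\xi_n$ and $G_n$ such that*

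$$\mathbb E\Psi(\xi_n-G_n)\le\mathbb E\Psi(\epsilon_nR_q\Gamma_h),\qquad\epsilon_n=\frac{C\log n}{\sqrt{nh^d}},$$

*for every lower semicontinuous convex $\Psi:C(I)\to[0,\infty]$, with $C$ absolute. If (H2) also holds and $h\le h_0$, one may take $\epsilon_n=C\sqrt{\log n/(nh^d)}$, with $C$ depending on $d$ and the constants in (H2).*

**Proof of Theorem 3.** Consider the Hilbert space of continuous square-integrable functions $g$ on $\mathbb R^d$ for which

$$|g|_H^2=(2\pi)^{-d}\int|\mathcal F[g(h\,\cdot)]|^2\Lambda<\infty.$$

Let $H$ be the closed span, in this space, of the functions $\theta_x=K((x-\cdot)/h)$, $x\in I$. Fourier inversion and the Cauchy–Schwarz inequality give, for $a\ge0$ and $s>0$,

$$\sup_yg(y)^2\le\Big(ah^{-d}\int g^2+s|g|_H^2\Big)\,\frac1{(2\pi)^d}\int\frac{dt}{a+s\Lambda(t)}. \tag{15}$$

Taking $a=0$ and $s=1$, we see that $g(y)=\langle g,k_y\rangle$ for some $k_y\in H$ of norm at most 1. Set

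$$Y_i=(nh^d)^{-1/2}(k_{X_i}-\mathbb Ek_X),\qquad\delta=2(nh^d)^{-1/2}.$$

Define the bounded operator $T:H\to C(I)$ by $Tg(x)=\langle g,\theta_x\rangle$. Then $\xi_n=TS$, and we may take $G_n=TG$.

By (14), $\langle\theta_x,\theta_{x'}\rangle=\mathbb E[\Gamma_h(x)\Gamma_h(x')]$. As $\nu$ ranges over the finite signed measures on $I$, the variables $\langle Z,T^*\nu\rangle$ therefore have the same joint laws as $\int\Gamma_h\,d\nu$. Since $C(I)$ is separable, $\Psi$ is the supremum of 0 and countably many continuous affine functions. Theorem 1(i) and monotone convergence give the required inequality with $\epsilon_n=C\beta\sqrt q$. The first assertion now follows from (2).

Under (H2), all elements of $H$ vanish outside $I'$, and $\langle g,\Sigma g\rangle=h^{-d}\operatorname{Var}g(X)$. By (13) and (15), $V\le C$ and

$$\ell(s)=\sup_{y\in\mathcal Y}\sup_{g\ne0}\frac{\langle g,y\rangle^2}{\langle g,(\Sigma+s)g\rangle}\le\frac C{nh^d}\int\frac{dt}{c+s\Lambda(t)}.$$

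Integrating over $s\in(0,V)$, we obtain

$$\beta^2\le\frac C{nh^d}\Big(1+\int\frac{\log(1+C\Lambda)}\Lambda\Big)\le\frac C{nh^d}. \tag{16}$$

This proves the second assertion. ■

A general seminorm on $C(I)$ may undo the smoothing, which is why Theorem 3 measures the error against the rougher field $\Gamma_h$. We measure it against $G_n$ itself for two families.

The family $\mathcal N_{\rm mon}$ consists of the *monotone* seminorms on $C(I)$: those for which $|g|\le|g'|$ pointwise implies $N(g)\le N(g')$. It contains the $L^p(I,\mu)$ seminorms for all $p\in[1,\infty]$ and all finite Borel measures $\mu$, as well as Orlicz and mixed norms.

The family $\mathcal N_{\rm grid}$ consists of all seminorms of the vector of values on $I\cap\kappa h\mathbb Z^d$, where $\kappa>0$ is fixed. For this family, $\xi_n$ and $G_n$ are restricted to the grid, and constants may depend on $\kappa$.

**Theorem 4.** *Assume (H2), and also (H1) in the statements about $\mathcal N_{\rm mon}$. Let $h$ be sufficiently small and $nh^d\ge1$.*

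*(i) We have*

$$\Delta(\xi_n,\mathcal N_{\rm grid})\le C\sqrt{\frac{\log(1/h)}{nh^d}},\qquad\Delta(\xi_n,\mathcal N_{\rm mon})\le C\sqrt{\frac{\log n}{nh^d}}.$$

*(ii) If either family is restricted to its members of cotype $r$ with constant $L$, the bound becomes $Cr^{3/2}L^2/\sqrt{nh^d}$.*

*(iii) If $K\ge0$, then for each of the two unrestricted families,*

$$\Delta(\xi_n,\mathcal N)\ge c\min\bigg(1,\sqrt{\frac{\log(1/h)}{nh^d}}\bigg).$$

*In particular, if $K\ge0$ and $h\to0$, then $\Delta(\xi_n,\mathcal N)\to0$ if and only if $nh^d/\log n\to\infty$.*

**Proof of Theorem 4.** For $\mathcal N_{\rm mon}$, (i) follows from Theorem 3 with $\Psi=N^2$, and from Lemma 4. For (ii), apply Theorem 2(i) to $N\circ T$. Gaussian comparison gives $\|N(TZ)\|_2\le\|N(\Gamma_h)\|_2$, and we conclude by (16) and Lemma 4.

For $\mathcal N_{\rm grid}$, the restrictions of the functions $K(\kappa j-\cdot)$, $j\in\mathbb Z^d$, to $[0,\kappa)^d$ span a finite-dimensional subspace of $L^\infty$. The $L^\infty$ and $L^2$ norms are equivalent on it. By translation and scaling, every linear combination $g$ of the functions $K((x-\cdot)/h)$, with $x$ in the grid, satisfies

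$$\operatorname{ess\,sup}g^2\le Ch^{-d}\int g^2\le Ch^{-d}\operatorname{Var}g(X),$$

where the last step uses (13). The restriction of $\xi_n$ to the grid is thus a sum of leverage at most $C/(nh^d)$, in dimension at most $Ch^{-d}$. Theorems 1(ii) and 2(i), with $\Sigma=\mathrm{Id}$, give (i) and (ii).

We turn to (iii). Put $\lambda=nh^d$. Choose $M\ge2$ grid points $x_1,\dots,x_M$, at mutual distances greater than $2h$ in the maximum norm, with

$$c\min(\log(1/h),\lambda)\le\log M\le2\lambda.$$

Let $s_k^2=\operatorname{Var}\xi_n(x_k)$ and $\chi_k=\xi_n(x_k)/s_k$. The seminorm $N(g)=\max_k|g(x_k)|/s_k$ belongs to both families, and $\|N(G_n)\|_2\le C\sqrt{\log M}$.

The variable $y_k=K((x_k-X)/h)$ is bounded and nonnegative, and its first three moments are of exact order $h^d$. For small $h$, so are its variance $v_k$ and its third central moment $w_k$. A Taylor expansion gives

$$\log\mathbb Ee^{t(y_k-\mathbb Ey_k)}=\tfrac12t^2v_k+\tfrac16t^3w_k+O(t^4v_k),\qquad0\le t\le1.$$

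Take $t=\alpha/\sqrt{nv_k}$. There is a constant $c_1>0$ such that

$$\frac{\alpha^2}2+\frac{c_1\alpha^3}{\sqrt\lambda}\le\log\mathbb Ee^{\alpha\chi_k}\le\alpha^2,\qquad0<\alpha\le c_1\sqrt\lambda. \tag{17}$$

Let $\alpha=c_2\sqrt{\log M}$, with $c_2$ so small that $2\alpha\le c_1\sqrt\lambda$ and $4\alpha^2\le\log M$. Define

$$U=\frac{\sum_ke^{\alpha\chi_k}}{\sum_k\mathbb Ee^{\alpha\chi_k}}.$$

For $k\ne l$ we have $y_ky_l=0$. Hence, for $t,t'\ge0$,

$$\mathbb Ee^{ty_k+t'y_l}=\mathbb Ee^{ty_k}+\mathbb Ee^{t'y_l}-1\le\mathbb Ee^{ty_k}\,\mathbb Ee^{t'y_l}.$$

The variables $e^{\alpha\chi_k}$ therefore have nonpositive pairwise covariances, and $\mathbb EU^2\le1+e^{4\alpha^2}/M\le2$.

Take any coupling and put $F=N(\xi_n-G_n)$. Then $G_n(x_k)/s_k\ge\chi_k-F$ for every $k$. By (17), and by Jensen's inequality under the probability measure $U\,d\mathbb P$,

$$e^{-c_1\alpha^3/\sqrt\lambda}\ge\frac{Me^{\alpha^2/2}}{\sum_k\mathbb Ee^{\alpha\chi_k}}\ge\mathbb E\big[Ue^{-\alpha F}\big]\ge e^{-\alpha\mathbb E[UF]}\ge e^{-\alpha\sqrt2\|F\|_2}.$$

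Thus $\|F\|_2\ge c\log M/\sqrt\lambda$. Dividing by $\|N(G_n)\|_2$ gives the lower bound. The last assertion follows because $\log n=\log(nh^d)+d\log(1/h)$. ■

**Remark.** Under (H1) and (H2), part (ii) shows that $nh^d\to\infty$ suffices in $L^p(I,\mu)$ for fixed $p<\infty$, uniformly in $\mu$. The argument used for the grid also covers series estimators on any sample space. Suppose that a $D_0$-dimensional space of functions satisfies $|g(X)-\mathbb Eg(X)|^2\le AD_0\operatorname{Var}g(X)$ almost surely. By Theorem 1(ii), the empirical process indexed by that space is Gaussian in all norms, with relative error at most $C\sqrt{AD_0\log(2D_0)/n}$.

## 3 The bias term

The normalised estimation error is $\xi_n+b_n$, where $b_n=\sqrt{nh^d}(f_n-f)$. A coupling is unaffected by a nonrandom shift, so we need no condition on the size of $b_n$. The next result applies to this bias when $f$ is continuous on $I$, and also to $b_n=0$.

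**Proposition 2.** *Assume (H1), (H2), $h\to0$ and $nh^d/\log n\to\infty$. Let $b_n\in C(I)$ be nonrandom.*

*(i) For all large $n$ and all $N\in\mathcal N_{\rm mon}\cup\mathcal N_{\rm grid}$,*

$$\Big|\,\|N(\xi_n+b_n)\|_2-\|N(G_n+b_n)\|_2\Big|\le C\sqrt{\frac{\log n}{nh^d}}\ \|N(G_n+b_n)\|_2.$$

*(ii) Let $E$ be a separable Banach space. Let $T_n:C(I)\to E$ be linear maps such that $\|T_n\cdot\|_E\in\mathcal N_{\rm mon}\cup\mathcal N_{\rm grid}$. Then $T_n(\xi_n+b_n)$ converges weakly in $E$ if and only if $T_n(G_n+b_n)$ does, and the limits agree.*

**Proof of Proposition 2.** We have $2N(G_n)\le N(G_n+b_n)+N(-G_n+b_n)$, and the two terms on the right have the same law. Hence $\|N(G_n)\|_2\le\|N(G_n+b_n)\|_2$. Part (i) follows from Theorem 4(i) and the triangle inequality.

For (ii), let $N_n=\|T_n\cdot\|_E$ and $a_n=\|N_n(G_n)\|_2$. Choose couplings with $\|N_n(\xi_n-G_n)\|_2=o(a_n)$. Gaussian seminorms satisfy $\|N_n(G_n)\|_4\le Ca_n$ (Ledoux and Talagrand, 1991, Corollary 3.2). The Paley–Zygmund inequality and the symmetry used above give

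$$\mathbb P\big(N_n(G_n+b_n)\ge a_n/2\big)\ge c.$$

It follows that $\mathbb P(N_n(\xi_n+b_n)\ge a_n/4)\ge c/2$ for large $n$. If either sequence converges weakly, $(a_n)$ must therefore be bounded. Then $T_n(\xi_n-G_n)\to0$ in probability, and Slutsky's lemma applies. ■

Part (ii) allows any scalar normalisation in $L^p(I,\mu)$, $1\le p<\infty$, or in $C(I)$. It also allows any linear normalisation of the grid values in any separable Banach space. In these settings, the mean and covariance of the estimator decide whether it has a weak limit.

## Appendix: preliminary results and their proofs

In Lemmas 1 to 3, $H$ is finite-dimensional. The first lemma supplies the weights $W_{jk}$ used for Proposition 1.

**Lemma 1.** *Let $F(z_0,z_1,z_2)=\sum_\alpha c_\alpha z^\alpha$ be entire, with real coefficients and $|F(z)|\le Ae^{A\max_j|z_j|}$. Suppose that $c_\alpha=0$ whenever $\alpha_1+\alpha_2<l$, where $l\in\{1,2\}$. Let $q\ge2$, and let $x_0,x_1,x_2\in H$ satisfy $\sqrt q|x_0|\le3$ and $\sqrt q\max(|x_1|,|x_2|)\le\omega\le3$.*

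*Then there is a real random variable $W$, a Borel function of $Z$, the $x_j$ and the $c_\alpha$, such that $\|W\|_q\le C_A\,\omega^l$, with $C_A$ depending only on $A$, and*

$$\mathbb E\big[We^{\langle\zeta,Z\rangle}\big]=F\big(\langle\zeta,x_0\rangle,\langle\zeta,x_1\rangle,\langle\zeta,x_2\rangle\big)\,\mathbb Ee^{\langle\zeta,Z\rangle},\qquad\zeta\in\sqrt{-1}\,H.$$

**Proof of Lemma 1.** Let $W_\alpha$ be the Wick product of the variables $\langle x_j,Z\rangle$ with multiplicities $\alpha_j$, and put $k=|\alpha|$. The standard properties of Wick products and Gaussian hypercontractivity (Janson, 1997, Chapters 3 and 5) give

$$\mathbb E\big[W_\alpha e^{\langle\zeta,Z\rangle}\big]=\prod_j\langle\zeta,x_j\rangle^{\alpha_j}\,\mathbb Ee^{\langle\zeta,Z\rangle},\qquad\|W_\alpha\|_q\le q^{k/2}\sqrt{k!}\prod_j|x_j|^{\alpha_j}.$$

Cauchy's estimate on the polydisc of radius $k/A$ gives $|c_\alpha|\le A(eA/k)^k$. Therefore

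$$\sum_\alpha|c_\alpha|\,\|W_\alpha\|_q\le\Big(\frac\omega3\Big)^l\sum_{k\ge1}(k+1)^2A\Big(\frac{3eA}k\Big)^k\sqrt{k!}\le C_A\,\omega^l.$$

The series $W=\sum_\alpha c_\alpha W_\alpha$ converges almost surely and in $L^q$, and has the required properties. ■

For the next two lemmas, fix a seminorm $N$ on $H$. For a random positive semidefinite operator $Q$, put $\gamma(Q)=\|N(Q^{1/2}Z)\|_2$. By Gaussian comparison, $\gamma$ is monotone. Representing a sum of covariances by conditionally independent Gaussian vectors shows that it is subadditive. Also $\gamma(tQ)=\sqrt t\,\gamma(Q)$.

For diagonal operators with independent entries, the following estimate goes back to Maurey and Pisier (1976); see Ledoux and Talagrand (1991, Section 9.2). We need it without any commutation assumption.

**Lemma 2.** *Let $N$ have cotype $r$ with constant $L$. If $0\le Q\le\mathrm{Id}$ and $\mathbb EQ\le\eta\,\mathrm{Id}$, with $\eta>0$, then*

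$$\gamma(Q)\le CrL^2\eta^{1/r}\gamma(\mathrm{Id}).$$

**Proof of Lemma 2.** Let $A$ be the least constant such that $\gamma(Q)\le A\eta^{1/r}\gamma(\mathrm{Id})$ for all such pairs $(Q,\eta)$. It is finite, because $Q\le\min(1,\operatorname{tr}Q)\,\mathrm{Id}$ gives $\gamma(Q)^2\le\min(1,\eta\dim H)\,\gamma(\mathrm{Id})^2$.

Suppose that $\eta\le1$. Put $m=\lfloor1/\eta\rfloor$ and $M=Q_1+\dots+Q_m$, where the $Q_i$ are independent copies of $Q$. Apply the cotype inequality to independent symmetric vectors $Q_i^{1/2}Z_i$, and then Minkowski's inequality, using $r\ge2$. This gives

$$m^{1/r}\gamma(Q)\le L\,\gamma(M). \tag{18}$$

We claim that $\mathbb EM^k\le k^k\,\mathrm{Id}$ for every integer $k\ge1$. Work on the space of square-integrable $H$-valued functions of $(Q_1,\dots,Q_m)$, and let $\mathsf E_i$ integrate out $Q_i$. These are commuting orthogonal projections. Moreover, $\mathsf E_i$ commutes with multiplication by $Q_j$ for $j\ne i$, and $\|Q_i^{1/2}\mathsf E_i\|\le\sqrt\eta$.

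Consider $\mathbb E\langle u,Q_{i_1}\cdots Q_{i_k}v\rangle$, with $u,v$ nonrandom. Without changing its value, we may insert $\mathsf E_i$ just before the first occurrence of $Q_i$ and just after the last. Each distinct index then contributes two factors of norm at most $\sqrt\eta$, and all other factors are contractions. A product with $j$ distinct indices thus has an expectation of norm at most $\eta^j$. Each partition of $\{1,\dots,k\}$ into $j$ blocks corresponds to at most $m^j$ products, and there are at most $k^k$ partitions. Since $m\eta\le1$, the claim follows.

Take $k=\lceil r\rceil$ and $t=(20Lk)^2$. Let $\Pi_j$ be the spectral projection of $M$ on $(2^jt,\infty)$. Then

$$M\le t\,\mathrm{Id}+\sum_{j\ge0}2^{j+1}t\,\Pi_j,\qquad\mathbb E\Pi_j\le\Big(\frac k{2^jt}\Big)^k\mathrm{Id}\le\Big(\frac k{2^jt}\Big)^r\mathrm{Id}.$$

Applying the definition of $A$ to each $\Pi_j$, we get

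$$\gamma(M)\le\Big(\sqrt t+\frac{5kA}{\sqrt t}\Big)\gamma(\mathrm{Id}).$$

With (18) and $m\ge1/(2\eta)$, this yields

$$\gamma(Q)\le\big(40L^2k+A/2\big)\eta^{1/r}\gamma(\mathrm{Id}).$$

The same inequality is trivial for $\eta>1$. Hence $A\le80L^2k$. ■

The third lemma converts Proposition 1 into Theorems 1 and 2.

**Lemma 3.** *Let $Q$ be admissible for the exponent $q\ge2$.*

*(i) Its operator norm satisfies $\mathbb E\|Q\|^{q/2}\le D$.*

*(ii) If $N$ has cotype $r\le q/2$ with constant $L$, then $\gamma(Q)\le CrL^2\gamma(\mathrm{Id})$.*

**Proof of Lemma 3.** For a unit vector $\theta$, the measure $\langle\theta,u\rangle^2d\mu$ has mass at most 1. By Hölder's inequality,

$$\langle\theta,Q\theta\rangle^{q/2}\le\int|w|^q\langle\theta,u\rangle^2d\mu\le\int|w|^q|u|^2d\mu.$$

Taking the supremum over $\theta$ and then the expectation proves (i).

For (ii), put $Q_j=\int\mathbb I_{\{|w|>2^j\}}\,u\otimes u\,d\mu$. Then $0\le Q_j\le\mathrm{Id}$ and $\mathbb EQ_j\le2^{-jq}\,\mathrm{Id}$. Since $Q\le\mathrm{Id}+\sum_{j\ge0}4^{j+1}Q_j$, Lemma 2 gives

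$$\gamma(Q)\le\Big(1+CrL^2\sum_{j\ge0}2^{j+1}4^{-j}\Big)\gamma(\mathrm{Id}).\qquad■$$

It remains to compare the two Gaussian fields that appear in Theorems 3 and 4.

**Lemma 4.** *Under (H1) and (H2), $\|N(\Gamma_h)\|_2\le C\|N(G_n)\|_2$ for all $h\le h_0$ and all $N\in\mathcal N_{\rm mon}$.*

**Proof of Lemma 4.** Distances are taken in the maximum norm. Note that $N$ is continuous, since $N(g)\le N(1)\sup|g|$.

By (13), $\mathbb E|G_n(x)|\ge c$ on $I$. Monotonicity and Jensen's inequality give $N(1)\le C\,\mathbb EN(G_n)$. Let $G^0=G_n+h^{d/2}f_ng_0$, where $g_0$ is an independent standard normal variable. As $|f_n|\le C$ on $I$,

$$\|N(G^0)\|_2\le C\|N(G_n)\|_2. \tag{19}$$

The covariance of $G^0$ is $k(x,x')=h^{-d}\mathbb E[\theta_x(X)\theta_{x'}(X)]$. It vanishes at distances greater than $2h$, and $k(x,x)\ge c$. Translations are continuous in $L^2$, so there is $\varepsilon\in(0,1)$, independent of $h$, such that $k(x,x')\ge k(x',x')/2$ at distances at most $\varepsilon h$.

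Let $(x_j)$ enumerate $I\cap(\varepsilon h/2)\mathbb Z^d$. Choose a continuous partition of unity $(\varphi_j)$ on $I$, with $\varphi_j$ supported within distance $\varepsilon h$ of $x_j$. Split the indices into at most $C$ classes, so that the points of each class are more than $4h$ apart.

Fix a class $\mathcal C$. The variables $g_j=G^0(x_j)/\sqrt{k(x_j,x_j)}$, $j\in\mathcal C$, are independent and standard normal. Put $\Xi=\sum_{j\in\mathcal C}|g_j|\varphi_j$. For $x$ in the support of $\varphi_j$, the conditional expectation of $G^0(x)$ given these variables is $k(x,x_j)g_j/\sqrt{k(x_j,x_j)}$. Its absolute value is at least $c|g_j|$. By monotonicity and Jensen's inequality,

$$\|N(\Xi)\|_2\le C\|N(G^0)\|_2. \tag{20}$$

Let $M_j$ be the supremum of $|\Gamma_h|$ over the points of $\mathbb R^d$ within distance $h$ of $x_j$. By (14), the covariance of $\Gamma$ vanishes at distances greater than 2. The $M_j$, $j\in\mathcal C$, are therefore independent, and their common law does not depend on $h$. By Gaussian concentration, each is stochastically smaller than $C(1+|g_j|)$. Since $\sum_{j\in\mathcal C}\varphi_j=\sqrt{\pi/2}\,\mathbb E\Xi$, it follows that

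$$\Big\|N\Big(\sum_{j\in\mathcal C}M_j\varphi_j\Big)\Big\|_2\le C\|N(\Xi)\|_2.$$

Finally, $|\Gamma_h|\le\sum_jM_j\varphi_j$ on $I$. Sum over the classes and use (19) and (20). ■

## References

Ambrosio, L., Gigli, N., Savaré, G. (2008) *Gradient flows in metric spaces and in the space of probability measures*, 2nd edition, Basel: Birkhäuser.

Bach, F. (2013) Sharp analysis of low-rank kernel matrix approximations, *Proceedings of the 26th Conference on Learning Theory*: 185–209.

Bonis, T. (2020) Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem, *Probability Theory and Related Fields* **178**: 827–860.

Cattaneo, M.D., Masini, R.P., Underwood, W.G. (2026) Higher-order Yurinskii coupling, arXiv:2611.41795.

Cattaneo, M.D., Yu, R. (2025) Strong approximations for empirical processes indexed by Lipschitz functions, *Annals of Statistics* **53**; arXiv:2406.04191.

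Chernozhukov, V., Chetverikov, D., Kato, K. (2014) Gaussian approximation of suprema of empirical processes, *Annals of Statistics* **42**: 1564–1597.

Csörgő, M., Horváth, L. (1988) Central limit theorems for $L_p$-norms of density estimators, *Probability Theory and Related Fields* **80**: 269–291.

Eldan, R., Mikulincer, D., Zhai, A. (2020) The CLT in high dimensions: quantitative bounds via martingale embedding, *Annals of Probability* **48**: 2494–2524.

Giné, E., Nickl, R. (2008) Uniform central limit theorems for kernel density estimators, *Probability Theory and Related Fields* **141**: 333–387.

Janson, S. (1997) *Gaussian Hilbert spaces*, Cambridge: Cambridge University Press.

Ledoux, M., Nourdin, I., Peccati, G. (2015) Stein's method, logarithmic Sobolev and transport inequalities, *Geometric and Functional Analysis* **25**: 256–306.

Ledoux, M., Talagrand, M. (1991) *Probability in Banach spaces: Isoperimetry and processes*, Berlin: Springer.

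Ling, Z. (2026) The multivariate Berry–Esseen theorem with an absolute constant, arXiv:2611.02195.

Maurey, B., Pisier, G. (1976) Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach, *Studia Mathematica* **58**: 45–90.

Nishiyama, Y. (2011) Impossibility of weak convergence of kernel density estimators to a non-degenerate law in $L_2(\mathbb R^d)$, *Journal of Nonparametric Statistics* **23**: 129–135.

Radulović, D., Wegkamp, M. (2000) Weak convergence of smoothed empirical processes: beyond Donsker classes, in *High Dimensional Probability II*, Boston: Birkhäuser, 89–105.

Rio, E. (1994) Local invariance principles and their application to density estimation, *Probability Theory and Related Fields* **98**: 21–45.

Ruan, Y. (2026) Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions, arXiv:2611.33258.

Rudelson, M. (1999) Random vectors in the isotropic position, *Journal of Functional Analysis* **164**: 60–72.

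Ruymgaart, F.H. (1998) A note on weak convergence of density estimators in Hilbert spaces, *Statistics* **30**: 331–343.

Stupfler, G. (2014) On the weak convergence of kernel density estimators in $L^p$ spaces, *Journal of Nonparametric Statistics* **26**: 721–735.

Zhai, A. (2018) A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate, *Probability Theory and Related Fields* **170**: 821–845.

Zhilova, M. (2020) Nonclassical Berry–Esseen inequalities and accuracy of the bootstrap, *Annals of Statistics* **48**: 1922–1939.
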